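# How Many Theories Does a False Expert Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An uninformed expert can pass an empirical test by choosing his theory at random. We ask what he can achieve with only $k$ theories. Suppose that the test rejects a true theory with probability at most $\varepsilon$, and call a path revealing if the expert fails on it with probability at least $\alpha>\varepsilon$. A tester who knows $k$ wants the revealing paths to be likely under some process in a given family.

We show that, for every family and horizon, the probability she can guarantee is the best decoding probability of a code made of $e^{kd}$ processes from the family. Here $d$ is the relative entropy of $\alpha$ with respect to $\varepsilon$. The equivalence holds up to a factor polynomial in $k$ in the size of the code, and an additive $O(1/k)$.

In a convex, compact paradigm whose capacity $C_m$ diverges and satisfies the strong converse, delaying rejection for $m$ periods by the hardest test takes asymptotically $C_m/d$ theories. If the tester does not know $k$, the exponent $kd$ must be multiplied by a factor of order $\log\log^* k$ in the worst case over families. That factor always suffices, up to an arbitrarily small loss of probability.

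## 1. Introduction

A probabilistic theory is hard to refute, and it is harder still when its author has designed it to survive. Suppose that an expert, Bob, announces a probability measure on infinite sequences of zeros and ones. A tester, Alice, rejects it if the data fall in a set to which it gives probability at most $\varepsilon$. If Bob knows the process, he is likely to pass. Foster and Vohra (1998) and Sandroni (2003) show that, for important classes of tests, he is also likely to pass if he knows nothing and draws his theory at random.

Some tests cannot be manipulated in this way (Dekel and Feinberg (2006), Olszewski and Sandroni (2009)). However, Olszewski and Sandroni (2008), henceforth OS, establish two limits that apply to all tests. First, in any convex, compact paradigm, Bob can delay rejection for as many periods as he likes. Second, given finitely many probability measures, he can make the set of paths that reveal him nearly null under each of them.

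Neither result says how many theories Bob must have in stock. The number matters if theories are costly to develop. It also matters if $k$ associates submit one theory each and want to ensure that few of them are discredited by the same data. We therefore let Bob mix $k$ theories. He knows the test, and he chooses the theories and their probabilities freely.

His prospects turn out to depend on a quantity that makes no reference to experts or tests: the number of processes that the data can tell apart. Say that Bob is revealed when his probability of failure reaches $\alpha>\varepsilon$, and let $d$ be the relative entropy of $\alpha$ with respect to $\varepsilon$. Our main result is that Alice can reveal him with probability $\gamma$ essentially when about $e^{kd}$ of the possible processes can each be identified with probability $\gamma$. No assumption is made on the family of possible processes.

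This gives sharp limits for both results of OS. If every process is possible, delay for $m$ periods against the hardest test takes about $(m\ln 2)/d$ theories. If the process is known to be exchangeable, it takes about $(\ln m)/(2d)$. For one atomless probability measure, we find the exact size of the revelation set that Alice can force with unbounded data, for each $k$. We also identify the infinite families of measures to which the second result of OS extends.

These optimal tests depend on $k$. When all processes are possible, one test serves for every $k$ with the same exponent. For general families this is false, but only barely: the worst-case cost of not knowing $k$ is a factor of order $\log\log^* k$ in the exponent.

Section 2 gives the definitions, and section 3 the coding theorem. Section 4 treats delay, effectiveness, and unknown $k$. Section 5 concludes. All proofs are in section 6.

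## 2. Basic concepts

Let $\Omega=\{0,1\}^\infty$. For a finite history $x$, let $[x]$ be the cylinder of paths extending $x$. Let $\mathcal F_m$ be the algebra generated by the first $m$ outcomes, and $\mathcal F_\infty$ the Borel $\sigma$-algebra. A *theory*, or *process*, is an element of the set $\Delta(\Omega)$ of probability measures, which carries the weak* topology. A *horizon* is a natural number or $\infty$.

**Definition 1.** *A test $T$ assigns to each theory $P$ a rejection set $R_P\in\mathcal F_\infty$. It is an $\varepsilon$-test if $P(R_P)\le\varepsilon$ for all $P\in\Delta(\Omega)$.*

Let $R_P^m$ be the union of the cylinders of length $m$ contained in $R_P$, and let $R_P^\infty=R_P$. These are the paths on which $P$ is rejected by period $m$.

Throughout, fix $0<\varepsilon<\alpha<1$ and write
$$
\mathrm{kl}(a,r)=a\ln\frac ar+(1-a)\ln\frac{1-a}{1-r},\qquad d=\mathrm{kl}(\alpha,\varepsilon).
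$$

**Definition 2.** *A generator is a probability measure $\zeta$ on theories. A $k$-generator is supported on at most $k$ theories. The failure probability and the revelation set of $\zeta$ at horizon $m$ are*
$$
\rho^m_\zeta(s)=\zeta\{P:s\in R^m_P\},\qquad E^m_\zeta=\{s:\rho_\zeta^m(s)\ge\alpha\}.
$$

Generators have finite support except in proposition 4, so no measurability in $P$ is needed elsewhere.

Now fix a nonempty family $\mathcal Q\subseteq\Delta(\Omega)$ of processes that may produce the data.

**Definition 3.** *The power of a test $T$ against $k$ theories at horizon $m$ is*
$$
W_m(T,k)=\inf_{\zeta}\ \sup_{Q\in\mathcal Q}Q(E_\zeta^m),
$$
*where $\zeta$ ranges over $k$-generators. The optimal power $V_m(k)$ is the supremum of $W_m(T,k)$ over $\varepsilon$-tests.*

**Definition 4.** *A code of size $n\ge1$ and horizon $m$ consists of processes $Q_1,\dots,Q_n\in\mathcal Q$, not necessarily distinct, and disjoint decoding sets $D_1,\dots,D_n\in\mathcal F_m$. Its reliability is $\min_iQ_i(D_i)$. Let $S_m(M)$ be the supremum of the reliabilities of codes of horizon $m$ and size at least $M$.*

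This is the usual notion of a code for the channel whose input is a process in $\mathcal Q$ and whose output is the data.

## 3. Coding theorem

**Proposition 1.** *There is a constant $c$, depending only on $\varepsilon$ and $\alpha$, such that for every family $\mathcal Q$, every horizon $m$, and all positive integers $k$ and $M$,*
$$
S_m\big(ck^4e^{kd}\big)\ \le\ V_m(k)\ \le\ S_m(M)+2Me^{-kd}.
$$
*In particular, $V_m(k)\le S_m(e^{kd}/k)+O(1/k)$.*

Thus a good code yields a powerful test, and a powerful test yields a good code. The logarithms of the two code sizes differ by only $O(\ln k)$, so even second-order results of information theory carry over to testing.

For example, fix $q\in(0,1/2)$. Let $\mathcal Q$ consist of the processes obtained from a deterministic path by reversing each outcome independently with probability $q$. Let $H$ be binary entropy in nats, $\sigma^2=q(1-q)\ln^2\frac{1-q}{q}$, and $\Phi$ the standard normal distribution function. The largest code of reliability at least $\gamma\in(0,1)$ has log-size
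$$
m(\ln2-H(q))-\sigma\sqrt m\,\Phi^{-1}(\gamma)+O(\ln m).
$$
This is Strassen's expansion; see Polyanskiy, Poor and Verdú (2010). By proposition 1, if $kd=m(\ln 2-H(q))-z\sigma\sqrt m+o(\sqrt m)$, then $V_m(k)\to\Phi(z)$.

### 3.1. Comparison with the literature

Pomatto (2021) characterizes the paradigms that can be tested when randomization is unrestricted. Fortnow and Vohra (2009) and Hu and Shmaya (2013) restrict the expert's computations. Our expert has unlimited computing power.

The closest quantitative results concern games and boosting. Althöfer (1994) and Lipton and Young (1994) obtain nearly optimal mixed strategies by sampling, with support logarithmic in the number of the opponent's actions. Klein and Young (2015) use random matrices to prove lower bounds that match up to constant factors. For a game with $2^m$ histories, these results give supports of order $m$. They do not register the structure of $\mathcal Q$ or determine the constant.

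Bob's strategy in lemma 1 is the boost-by-majority method of Freund (1995). Freund also shows that this method is optimal against an opponent who sees the earlier moves. Alice is weaker than that opponent: she commits to a rule that sees one theory at a time, and Bob inspects the whole rule before choosing.

Lemma 2 is a greedy code construction in the tradition of Feinstein (1954). The upper bound in proposition 2 resembles the PAC-Bayesian inequality of Seeger (2002). To our knowledge, the equivalence between testing and coding for arbitrary families, the capacity formula for delay, and the cost of not knowing $k$ are new.

### 3.2. Sketch of the proof of proposition 1

Given a code, Alice prepares a list of rejection sets, each a union of decoding sets. No decoding set is used by more than a fraction $\varepsilon$ of the list. Every theory therefore gives probability at most $\varepsilon$ to some item, and Alice assigns that item to it.

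A list of order $k^2$ is long enough for any $k$ randomly formed items to behave almost independently. It is also short enough that Bob gains little by picking the best $k$ of them. A given decoding set reveals a given selection with probability roughly $e^{-kd}$. With slightly more than $e^{kd}$ decoding sets, every selection is revealed on one of them.

Conversely, Bob can make his revelation set have probability at most $e^{-kd}$ under any single measure. Suppose that each revelation set is nevertheless likely under some process in $\mathcal Q$. We can then choose revelation sets one after another, each unlikely under the processes attached to its predecessors. After trimming, they are the decoding sets of a large code.

## 4. Limits of the impossibility results

### 4.1. Delay in convex paradigms

Let $\Lambda\subseteq\Delta(\Omega)$ be a convex, compact paradigm. As in OS, we now require $P(R_P)\le\varepsilon$ only for $P\in\Lambda$. Let $K_m(\Lambda)$ be the least $k$ such that, for every such test, some $k$-generator satisfies
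$$
\int\rho_\zeta^m\,dP\le\alpha\quad\text{for all }P\in\Lambda .
$$
This is the number of theories needed to delay rejection for $m$ periods with probability $1-\alpha$.

**Definition 5.** *The paradigm $\Lambda$ has capacity $(C_m)$ if $C_m\to\infty$ and, for $\mathcal Q=\Lambda$ and every $\theta\in(0,1)$,*
$$
S_m\big(e^{(1-\theta)C_m}\big)\to1\qquad\text{and}\qquad S_m\big(e^{(1+\theta)C_m}\big)\to0 .
$$

The second condition is the strong converse property.

**Proposition 2.** *If a convex, compact paradigm $\Lambda$ has capacity $(C_m)$, then*
$$
K_m(\Lambda)=(1+o(1))\,\frac{C_m}{d}.
$$
*This applies with:*

1. *$C_m=m\ln2$ for the paradigm of all theories;*
2. *$C_m=m(\ln2-H(q))$ for the theories whose one-period forecasts always lie in $[q,1-q]$, where $0<q<1/2$;*
3. *$C_m=\frac12\ln m$ for the exchangeable theories.*

The delay theorem of OS gives the same conclusion for these three paradigms. Yet $k$ theories buy a delay linear in $k$ in the first two, and a delay of $e^{(2d+o(1))k}$ periods in the third.

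### 4.2. Effectiveness bounds

Now let Alice have unbounded data. Proposition 3 of OS says that Bob can make his revelation set arbitrarily small under any given measure. We can say exactly how small. Let $X_1,X_2,\dots$ be independent Bernoulli variables with mean $\varepsilon$, and put
$$
\pi_k(\varepsilon)=\min_w\ \Pr\Big(\sum_{i=1}^kw_iX_i\ge\alpha\Big),
$$
where $w$ ranges over probability vectors.

**Proposition 3.** *If $\mathcal Q$ consists of one atomless measure, then $V_\infty(k)=\pi_k(\varepsilon)$ for every $k$. Moreover, $e^{-kd}/(ck^2)\le\pi_k(\varepsilon)\le e^{-kd}$, where $c$ depends only on $\varepsilon$ and $\alpha$.*

So, against the best tests, Bob can do essentially no better than if his $k$ theories were rejected independently.

OS remark that their result extends to finite families of measures. To treat arbitrary families, let
$$
u(\mathcal Q)=\sup\Big\{\lim_{n}\ \sup_{Q\in\mathcal Q}Q(B_n):\ B_n\in\mathcal F_\infty,\ B_n\downarrow\emptyset\Big\}.
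$$
The family is *uniformly countably additive* if $u(\mathcal Q)=0$.

**Proposition 4.** *Let $T$ range over the $\varepsilon$-tests for which $\{(s,P):s\in R_P\}$ is Borel, and let $\zeta$ range over all Borel generators. Then*
$$
\sup_T\ \inf_\zeta\ \sup_{Q\in\mathcal Q}Q(E_\zeta^\infty)=\lim_{M\to\infty}S_\infty(M)=u(\mathcal Q).
$$

The effectiveness bound of OS therefore extends to a family if and only if that family is uniformly countably additive.

### 4.3. An unknown number of theories

Suppose that Alice must choose one test for all $k$ and $m$. If $\mathcal Q=\Delta(\Omega)$, she loses almost nothing. She reserves disjoint cylinders for the different values of $k$, the $k$th of length at most $2\log_2k+1$, and runs the test for $k$ inside the $k$th cylinder. By lemma 4 below, the combination is an $\varepsilon$-test. It gives every $k$-generator a nonempty revelation set by period $kd/\ln2+O(\ln (k+1))$.

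For other families, the large codes may lie inside the decoding sets of the small ones. Alice must then divide her error probability among them. Let $t_0=1$ and $t_{g+1}=2^{t_g}$, and put
$$
\log^*k=\min\{g:k\le t_g\},\qquad \ell(k)=\ln(2+\log^*k).
$$

**Proposition 5.**

1. *For every $\eta>0$ there is $c_1=c_1(\varepsilon,\eta)$ such that every family $\mathcal Q$ admits an $\varepsilon$-test $T$ with*
$$
W_m(T,k)\ge S_m\big(e^{c_1k\ell(k)}\big)-\eta\quad\text{for all }k\text{ and all finite }m.
$$
2. *Let $c_2=(\alpha-\varepsilon)/48$. There is a convex, compact family $\mathcal Q$ such that, for every $\varepsilon$-test $T$, there are infinitely many $k$, each with a finite $m$, for which*
$$
S_m\big(e^{c_2k\ell(k)}\big)=1\quad\text{and}\quad W_m(T,k)=0 .
$$

For the large $k$ in part 2, proposition 1 gives $V_m(k)=1$. A test designed for $k$ has full power there, while the given test has none.

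## 5. Conclusion

The impossibility results of OS hold for every test, but the stock of theories they require depends on how many processes the data can distinguish. Each additional theory lets a false expert withstand about $d$ more nats of information about the process. A tester who knows the size of his stock can hold him to this rate. One who does not know it loses, in the worst case, a factor of order $\log\log^*k$.

## 6. Proofs

We use two standard estimates (see Cover and Thomas (2006) for background). If $Z$ is binomial with parameters $k$ and $r\in(0,1)$, then
$$
\Pr(Z\ge ak)\le e^{-k\,\mathrm{kl}(a,r)}\ \ (r\le a\le 1),\qquad \Pr(Z=h)\ge\frac{e^{-k\,\mathrm{kl}(h/k,r)}}{k+1}.\tag{6.1}
$$
Taking equal weights, the first gives $\pi_k(\varepsilon)\le e^{-kd}$.

**Lemma 1.** *For every $\varepsilon$-test, horizon $m$, and $Q\in\Delta(\Omega)$, some $k$-generator has $Q(E_\zeta^m)\le\pi_k(\varepsilon)$.*

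**Proof:** We follow Freund (1995). Let $w$ attain $\pi_k(\varepsilon)$, and let
$$
F_j(x)=\Pr\Big(x+\sum_{i=j+1}^kw_iX_i\ge\alpha\Big).
$$
Each $F_j$ is nondecreasing, and $F_{j-1}(x)=\varepsilon F_j(x+w_j)+(1-\varepsilon)F_j(x)$.

We choose $P_1,\dots,P_k$ in turn. Write $r_j=\sum_{i\le j}w_i1_{R^m_{P_i}}$ and
$$
f_j=F_j(r_{j-1}+w_j)-F_j(r_{j-1})\ge0 .
$$
Let $P_j$ have density proportional to $f_j$ with respect to $Q$. If $\int f_j\,dQ=0$, let $P_j=Q$. On every path,
$$
F_j(r_j)-F_{j-1}(r_{j-1})=f_j\cdot\big(1_{R^m_{P_j}}-\varepsilon\big).
$$
The $Q$-integral of the right side is nonpositive, because $P_j(R^m_{P_j})\le\varepsilon$. Hence $\zeta=\sum_jw_j\delta_{P_j}$ satisfies
$$
Q(E^m_\zeta)=\int F_k(r_k)\,dQ\le F_0(0)=\pi_k(\varepsilon).\qquad\blacksquare
$$

**Lemma 2.** *Let $\mathcal B\subseteq\mathcal F_m$ and $p>0$. Suppose that every $P\in\Delta(\Omega)$ gives probability at most $p$ to some member of $\mathcal B$. Then, for every positive integer $M$,*
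$$
\inf_{B\in\mathcal B}\ \sup_{Q\in\mathcal Q}Q(B)\le S_m(M)+2Mp .
$$

**Proof:** Let $\gamma$ be smaller than the left side. For $n=1,\dots,2M$, choose $B_n\in\mathcal B$ and then $Q_n\in\mathcal Q$ such that
$$
\sum_{i<n}Q_i(B_n)\le(n-1)p,\qquad Q_n(B_n)>\gamma .
$$
For $n>1$, the first choice is possible by the hypothesis applied to the average of $Q_1,\dots,Q_{n-1}$.

The sets $D_i=B_i\setminus\bigcup_{n>i}B_n$ are disjoint, and
$$
\sum_{i=1}^{2M}Q_i(B_i\setminus D_i)\le\sum_{n=1}^{2M}(n-1)p\le2M^2p .
$$
So at least $M$ of the terms on the left are at most $2Mp$. The corresponding pairs $(Q_i,D_i)$ form a code of reliability at least $\gamma-2Mp$. ■

The next two lemmas use general parameters $0<\beta<a\le1$ in place of $\varepsilon$ and $\alpha$. Put
$$
h=\lceil ak\rceil,\qquad b=\binom kh\beta^h(1-\beta)^{k-h},\qquad L=\Big\lceil\frac{32k^2}{\beta}\Big\rceil,\qquad n(k,\beta,a)=\frac{4k^2\ln L}{b}.
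$$

**Lemma 3.** *For every integer $n>n(k,\beta,a)$, there are sets $J_1,\dots,J_L\subseteq\{1,\dots,n\}$ such that:*

1. *each $i$ belongs to at most $\beta L$ of the sets;*
2. *for every probability vector $(w_1,\dots,w_L)$ with at most $k$ nonzero entries, some $i$ satisfies $\sum_{l:\,i\in J_l}w_l\ge a$.*

**Proof:** Call $y\in\{0,1\}^k$ *good* if it has exactly $h$ ones and $y_1+\dots+y_t\ge th/k$ for all $t$. Every vector with $h$ ones has a good cyclic shift: start just after an index minimizing $y_1+\dots+y_t-th/k$. (This is the cycle argument of Dvoretzky and Motzkin (1947).) So there are at least $\binom kh/k$ good vectors.

If $v_1\ge\dots\ge v_k\ge v_{k+1}=0$ sum to one and $y$ is good, then
$$
\sum_tv_ty_t=\sum_t(v_t-v_{t+1})(y_1+\dots+y_t)\ge\frac hk\sum_tt(v_t-v_{t+1})=\frac hk\ge a.\tag{6.2}
$$

Draw an $L\times n$ matrix of independent Bernoulli entries with mean $\beta'=\beta(1-\frac1{2k})$. Replace each column containing more than $\beta L$ ones by a column of zeros. Let $J_l$ be the support of row $l$. Then part 1 holds.

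Fix an ordered list of $k$ distinct rows, and one column. Since $(1-\frac1{2k})^h\ge\frac12$ and $1-\beta'\ge1-\beta$, the original entries in these rows form a good vector with probability at least $b/(2k)$.

The sum $Z$ of the other entries of the column is independent of them. It has mean at most $\beta L-\beta L/(2k)$ and variance at most $\beta L$. Also $k\le\beta L/(4k)$. By Chebyshev's inequality,
$$
\Pr(Z+k>\beta L)\le\Pr\Big(Z-\mathrm EZ>\frac{\beta L}{4k}\Big)\le\frac{16k^2}{\beta L}\le\frac12 .
$$
Thus, with probability at least $b/(4k)$, the column is not replaced and shows a good vector on the list.

The probability that some ordered list has no such column is at most $L^ke^{-nb/(4k)}<1$. Fix a matrix in which every list has one. Given $w$, list $k$ rows containing its support in order of nonincreasing weight. Then (6.2) gives part 2. ■

We record two bounds on $n(k,\beta,a)$. First let $(\beta,a)=(\varepsilon,\alpha)$. Convexity of $\mathrm{kl}(\cdot,\varepsilon)$ on $[\alpha,1]$ gives
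$$
\mathrm{kl}(h/k,\varepsilon)\le d+\frac{\ln(1/\varepsilon)}{k(1-\alpha)}.
$$
By (6.1), for a suitable $c=c(\varepsilon,\alpha)$,
$$
b\ge\frac{e^{-kd}}{ck}\qquad\text{and}\qquad n(k,\varepsilon,\alpha)<ck^4e^{kd}.\tag{6.3}
$$
Next let $a=1$ and $\beta\le1/4$. Then $b=\beta^k$ and $\ln L\le33k^2/\beta$, so
$$
n(k,\beta,1)\le132k^4\beta^{-k-1}<\beta^{-6k}.\tag{6.4}
$$

**Lemma 4.** *Let $D_1,\dots,D_n\in\mathcal F_m$ be disjoint, with union $D$, and let $n>n(k,\beta,a)$. There is a test with $R_P\in\mathcal F_m$ and $P(R_P)\le\beta P(D)$ for all $P$, such that every $k$-generator has $\rho^m_\zeta\ge a$ throughout some $D_i$.*

**Proof:** Take the sets of lemma 3, and let $G_l=\bigcup_{i\in J_l}D_i$. By part 1, $\frac1L\sum_lP(G_l)\le\beta P(D)$. Let $l(P)$ be the first $l$ with $P(G_l)\le\beta P(D)$, and put $R_P=G_{l(P)}$. Given a $k$-generator $\zeta$, apply part 2 to $w_l=\zeta\{P:l(P)=l\}$. ■

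**Proof of proposition 1:** Take a code of horizon $m$, size at least $ck^4e^{kd}$, and reliability $\gamma$. By (6.3) and lemma 4, there is an $\varepsilon$-test under which the revelation set of every $k$-generator contains a decoding set. Its power is at least $\gamma$. This proves the lower bound.

For the upper bound, fix an $\varepsilon$-test. By lemma 1, the revelation sets of $k$-generators satisfy the hypothesis of lemma 2 with $p=e^{-kd}$. The last assertion follows by taking $M=\lceil e^{kd}/k\rceil$. ■

The next lemma is the delay theorem of OS in the form we need.

**Lemma 5.** *Let $\Lambda$ be convex and compact, let $P(R_P)\le\varepsilon$ for $P\in\Lambda$, and let $m$ be finite. Some finitely supported generator $\zeta^*$ on $\Lambda$ satisfies $\int\rho^m_{\zeta^*}dP\le\varepsilon$ for all $P\in\Lambda$.*

**Proof:** There are finitely many sets of the form $R^m_P$ with $P\in\Lambda$. Every process in $\Lambda$ gives one of them probability at most $\varepsilon$. The restrictions of these processes to $\mathcal F_m$ form a convex, compact set. By the minimax theorem, some lottery over the sets has expected probability at most $\varepsilon$ under every $P\in\Lambda$. Represent each set by one theory. ■

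**Proof of proposition 2:** Fix $\theta\in(0,1/2)$.

*Lower bound.* Take $\alpha'\in(\alpha,1)$, $d'=\mathrm{kl}(\alpha',\varepsilon)$, and $k=\lfloor(1-2\theta)C_m/d'\rfloor$. By (6.3), $n(k,\varepsilon,\alpha')<e^{(1-\theta)C_m}$ for large $m$. So, for large $m$, there is a code in $\Lambda$ of size above $n(k,\varepsilon,\alpha')$ and reliability above $\alpha/\alpha'$. Under the test of lemma 4, every $k$-generator has
$$
\int\rho_\zeta^m\,dQ_i\ge\alpha'Q_i(D_i)>\alpha
$$
for some $i$. Hence $K_m(\Lambda)>k$. Let $\theta\to0$ and $\alpha'\downarrow\alpha$.

*Upper bound.* Take $\alpha'\in(\varepsilon,\alpha)$, $d'=\mathrm{kl}(\alpha',\varepsilon)$, and $k=\lceil(1+2\theta)C_m/d'\rceil$. For $r\in[0,1]$, let
$$
\psi(r)=\max\{a\in[r,1]:\mathrm{kl}(a,r)\le d'\}.
$$
Relative entropy is jointly convex, so $\psi$ is concave. Since $\psi\le1=\psi(1)$, it is also nondecreasing. Moreover, $\psi(\varepsilon)=\alpha'$.

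Given a test, take $\zeta^*$ from lemma 5. Draw $k$ theories independently from $\zeta^*$, let $\zeta$ be their empirical distribution, and put
$$
B=\{s:\rho^m_\zeta(s)>\psi(\rho^m_{\zeta^*}(s))\}.
$$
Each path belongs to $B$ with probability at most $e^{-kd'}$. Indeed, write $r=\rho^m_{\zeta^*}(s)$. The probability is zero if $r=0$ or $\psi(r)=1$. Otherwise $\mathrm{kl}(\psi(r),r)=d'$, and (6.1) applies.

By averaging, the finitely many realizations of $B$ satisfy the hypothesis of lemma 2 with $p=e^{-kd'}$. Take $M=\lceil e^{(1+\theta)C_m}\rceil$. Some realization has
$$
\sup_{P\in\Lambda}P(B)\le S_m(M)+2Me^{-kd'}=o(1),
$$
where the bound does not depend on the test. For that realization and every $P\in\Lambda$, Jensen's inequality gives
$$
\int\rho^m_\zeta\,dP\le\psi\Big(\int\rho^m_{\zeta^*}dP\Big)+P(B)\le\alpha'+o(1).
$$
Hence $K_m(\Lambda)\le k$ for large $m$. Let $\theta\to0$ and $\alpha'\uparrow\alpha$.

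*The three paradigms.* Each is defined by linear equalities or weak inequalities on cylinder probabilities, so each is convex and compact.

For all theories, $S_m(M)$ is $1$ if $M\le2^m$ and $0$ otherwise.

The second paradigm contains the noisy deterministic processes of section 3. Shannon's coding theorem for the binary symmetric channel therefore gives the first condition of definition 5. For the second condition, fix $\delta>0$ and $P$ in the paradigm. Minus the log-probability of the observed history is a sum of $m$ uniformly bounded terms, each with conditional mean at least $H(q)$. By Chebyshev's inequality for martingales, the histories of probability above $e^{-m(H(q)-\delta)}$ have total probability $O(1/m)$, uniformly in $P$. In a code of size at least $M$, some decoding set contains at most $2^m/M$ histories. Thus
$$
S_m(M)\le e^{m(\ln2-H(q)+\delta)}/M+O(1/m),
$$
which suffices because $\delta$ is arbitrary.

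For exchangeable theories, take the $M$ i.i.d. processes with means $(i-\frac12)/M$. Decode $i$ when the frequency of ones lies in $(\frac{i-1}M,\frac iM)$. Chebyshev's inequality gives $S_m(M)\ge1-M^2/m$. Conversely, by de Finetti's theorem, an exchangeable process gives a history with $j$ ones probability at most $(j/m)^j(1-j/m)^{m-j}$. Summing over disjoint decoding sets and using Stirling's formula,
$$
M\,S_m(M)\le\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^j\Big(1-\frac jm\Big)^{m-j}=O(\sqrt m).\qquad\blacksquare
$$

**Proof of proposition 3:** Lemma 1 gives $V_\infty(k)\le\pi_k(\varepsilon)$. For the converse, let $\mathcal Q=\{Q\}$ and fix $\varepsilon'\in(0,\varepsilon)$. Since $Q$ is atomless, there are $Q$-independent Borel sets $B_1,B_2,\dots$, each of measure $\varepsilon'$. Let $Y$ be the set on which $\frac1n\sum_{i\le n}1_{B_i}\to\varepsilon'$. Then $Q(Y)=1$. For every theory $P$, bounded convergence gives
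$$
\frac1n\sum_{i\le n}P(B_i\cap Y)\to\varepsilon'P(Y)<\varepsilon .
$$
Let $R_P$ be the first set $B_i\cap Y$ whose $P$-probability is at most $\varepsilon$.

Under $Q$, the failure probability of any $k$-generator is a weighted average of at most $k$ independent Bernoulli variables with mean $\varepsilon'$. So $V_\infty(k)\ge\pi_k(\varepsilon')$. The function $\pi_k$ is a minimum of finitely many polynomials, and hence is continuous. Let $\varepsilon'\uparrow\varepsilon$.

Finally, (6.2) and the count of good vectors give $\pi_k(\varepsilon)\ge b/k$. Now apply (6.3). ■

**Proof of proposition 4:** Call the three quantities $V$, $S$ and $u$, in the order displayed. Letting $k\to\infty$ in proposition 1 gives $V\le S_\infty(M)$ for every $M$. So $V\le S$.

To show $S\le u$, we use a classical gliding-hump argument (compare Bartle, Dunford and Schwartz (1955)). Fix $\gamma<S$ and $\eta>0$. Choose recursively $Q_n\in\mathcal Q$ and Borel sets $D_n$ with
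$$
Q_n(D_n)>\gamma,\qquad\sum_{i<n}Q_i(D_n)\le\eta2^{-n}.
$$
This is possible because codes of reliability above $\gamma$ exist in every size $M$, and such a code has a decoding set $D$ with $\sum_{i<n}Q_i(D)\le(n-1)/M$.

The sets $D_n'=D_n\setminus\bigcup_{l>n}D_l$ are disjoint, and $Q_n(D'_n)\ge\gamma-\eta$. Their tails $\bigcup_{l\ge n}D'_l$ decrease to the empty set. Hence $u\ge\gamma-\eta$.

To show $u\le V$, take $B_n\downarrow\emptyset$. Let $\nu(P)$ be the first $n$ with $P(B_n)\le\varepsilon$, and put $R_P=B_{\nu(P)}$. This is a Borel $\varepsilon$-test. Given $\zeta$, for all large $n$ we have $\zeta\{P:\nu(P)\le n\}\ge\alpha$, and then $B_n\subseteq E^\infty_\zeta$. ■

**Proof of proposition 5, part 1:** Let $N=\lceil2/\eta\rceil$. For $g\ge0$, let *block $g$* consist of the integers $k$ with $\log^*k=g$. It has at most $t_g$ members, and each satisfies $t_g\le2^k$. For $k$ in this block, put
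$$
\beta_g=\frac{\varepsilon}{(g+2)^2},\qquad n_k=\lceil\beta_g^{-6k}\rceil,\qquad M_k=4N^3t_g^2n_k .
$$
Since $\ell(k)=\ln(g+2)$, we have $M_k\le e^{c_1k\ell(k)}$ for some $c_1=c_1(\varepsilon,\eta)$.

Consider each pair $(k,r)$, with $k$ in block $g$ and $1\le r\le N$, for which there is a code of finite horizon, size $M_k$, and reliability at least $r/N$. Fix one such code with the least possible horizon. The block has at most $Nt_g$ codes. Average the processes within each code, and let $\mu$ be the sum of these averages. Then $\mu(\Omega)\le Nt_g$.

We treat the codes of the block in order of nondecreasing horizon. From each we retain $n_k$ pairs whose decoding sets have total $\mu$-measure at most $1/(2N^2t_g)$, as follows.

Let $U$ be the union of the sets already retained in this block. By induction, $\mu(U)\le1/(2N)$. By Markov's inequality, at least half the processes of the current code give $U$ probability at most $1/N$. Among these, retain the $n_k$ whose decoding sets have the smallest $\mu$-measure. Their total measure is at most
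$$
\frac{2n_k}{M_k}\,Nt_g=\frac1{2N^2t_g},
$$
as required. Then remove $U$ from each newly retained set.

Because of the order of treatment, this trimming does not increase the horizon. It lowers reliability by at most $1/N$. All the trimmed sets in a block are disjoint.

By (6.4), lemma 4 applies to each trimmed code with $\beta=\beta_g$ and $a=1$. Let $R_P$ be the union of the resulting rejection sets over all codes in all blocks. By disjointness, block $g$ contributes at most $\beta_g$ to $P(R_P)$. Since $\sum_g\beta_g\le\varepsilon$, this defines an $\varepsilon$-test $T$.

Fix $k$ and $m$. If $S_m(M_k)\le1/N$, there is nothing to prove. Otherwise, take the largest $r$ with $r/N<S_m(M_k)$. The code for $(k,r)$ exists and has horizon at most $m$. Every $k$-generator fails with certainty, by period $m$, on one of its trimmed sets. Therefore
$$
W_m(T,k)\ge\frac{r-1}N\ge S_m(M_k)-\frac2N\ge S_m\big(e^{c_1k\ell(k)}\big)-\eta .\qquad\blacksquare
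$$

**Proof of proposition 5, part 2:** *The family.* Let $m_0=0$ and $m_j=2^{2^j}$ for $j\ge1$. We construct sets $Z_j$ of histories of length $m_j$, each history carrying a *generation*. The set $Z_0$ contains only the empty history, of generation $0$.

At stage $j\ge1$, choose a history $x_j\in Z_{j-1}$ of least generation. *Split* it, replacing it by all its extensions of length $m_j$ and giving them the next generation. Extend every other member of $Z_{j-1}$ by zeros, leaving its generation unchanged. The result is $Z_j$, and
$$
2^{m_j/2}\le|Z_j|\le2^{m_j},\qquad |Z_{j-1}|\le2^{\sqrt{m_j}} .\tag{6.5}
$$

Let $Z$ be the closed set of paths whose first $m_j$ outcomes belong to $Z_j$ for every $j$. Let $\mathcal Q$ be the convex, compact set of all measures on $Z$. Every member of $Z_j$, continued by zeros, lies in $Z$. Using point masses, we get $S_{m_j}(|Z_j|)=1$.

Let $j_g$ be the last stage that splits a history of generation $g$. Then $j_0=1$ and $j_{g+1}=j_g+|Z_{j_g}|$. By (6.5), $\log^*j_{g+1}\le\log^*j_g+4$. Hence
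$$
\log^*m_j\le4g+2\quad\text{whenever }1\le j\le j_g.\tag{6.6}
$$

*A stage at which the test rejects little.* Fix an $\varepsilon$-test $T$ and a large integer $g$. Apply lemma 5 with $\Lambda=\Delta(\Omega)$ and horizon $m_{j_{2g-1}}$. For a history $x$, write
$$
\rho^*(x)=\zeta^*\{P:[x]\subseteq R_P\}.
$$
This quantity does not decrease when $x$ is extended, and it is at most $\varepsilon$ up to the chosen horizon.

We claim that some stage $j$ splits a history of generation between $g$ and $2g-1$ and satisfies
$$
\rho^*(y)-\rho^*(x_j)\le1/g\quad\text{for every extension }y\in Z_j\text{ of }x_j.\tag{6.7}
$$
Suppose not. Start at a split history of generation $g$, and move to an extension that violates (6.7). Follow that extension until it is split, and repeat. After $g$ splits, $\rho^*$ has risen by more than one, which is impossible.

Fix a stage $j$ as claimed. Note that $g\le j\le j_{2g-1}$.

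*Bob's generator.* Let $\tau=(\alpha-\varepsilon)/2$ and
$$
k=\Big\lceil\frac{2m_j}{\tau\ln g}\Big\rceil .
$$
Draw $k$ theories independently from $\zeta^*$. We bound the probabilities of two bad events.

First consider $x_j$ and the members of $Z_j$ that do not extend it. These are $|Z_{j-1}|$ histories. By Hoeffding's inequality, the probability that a fraction at least $\varepsilon+\tau$ of the draws is rejected on one of them is at most
$$
2^{\sqrt{m_j}}e^{-2\tau^2k}.
$$
This is below $1/2$ for large $g$, because $\ln g\le\ln j$ and $m_j=2^{2^j}$.

Next consider an extension $y\in Z_j$ of $x_j$. By (6.7) and a union bound over subsets of the draws, the probability that at least $\tau k$ draws are rejected on $y$ but not on $x_j$ is at most $2^kg^{-\tau k}$. For large $g$, this is at most $g^{-\tau k/2}\le e^{-m_j}$. Summing over $y$ gives at most $(2/e)^{m_j}<1/2$.

Some sample avoids both bad events. Its empirical distribution is a $k$-generator whose failure probability is below $\varepsilon+2\tau=\alpha$ on every member of $Z_j$. Thus $W_{m_j}(T,k)=0$.

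*The size of the code.* For large $g$,
$$
k\le\frac{4m_j}{\tau\ln g}\le m_j,
$$
so (6.6) gives $\ell(k)\le\ln(8g)\le2\ln g$. Hence $k\ell(k)\le8m_j/\tau$. Since $c_2=\tau/24$,
$$
e^{c_2k\ell(k)}\le e^{m_j/3}\le|Z_j| .
$$
It follows that $S_{m_j}(e^{c_2k\ell(k)})=1$. Finally, $k\to\infty$ as $g\to\infty$. ■

## References

[1] Althöfer, I. (1994), "On Sparse Approximations to Randomized Strategies and Convex Combinations," *Linear Algebra and its Applications*, **199**, 339–355.

[2] Bartle, R., N. Dunford, and J. Schwartz (1955), "Weak Compactness and Vector Measures," *Canadian Journal of Mathematics*, **7**, 289–305.

[3] Cover, T. and J. Thomas (2006), *Elements of Information Theory*, 2nd edition, Wiley.

[4] Dekel, E. and Y. Feinberg (2006), "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, **73**, 893–906.

[5] Dvoretzky, A. and T. Motzkin (1947), "A Problem of Arrangements," *Duke Mathematical Journal*, **14**, 305–313.

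[6] Feinstein, A. (1954), "A New Basic Theorem of Information Theory," *IRE Transactions on Information Theory*, **4**, 2–22.

[7] Fortnow, L. and R. Vohra (2009), "The Complexity of Forecast Testing," *Econometrica*, **77**, 93–105.

[8] Foster, D. and R. Vohra (1998), "Asymptotic Calibration," *Biometrika*, **85**, 379–390.

[9] Freund, Y. (1995), "Boosting a Weak Learning Algorithm by Majority," *Information and Computation*, **121**, 256–285.

[10] Hu, T. W. and E. Shmaya (2013), "Expressible Inspections," *Theoretical Economics*, **8**, 263–280.

[11] Klein, P. and N. Young (2015), "On the Number of Iterations for Dantzig–Wolfe Optimization and Packing-Covering Approximation Algorithms," *SIAM Journal on Computing*, **44**, 1154–1172.

[12] Lipton, R. and N. Young (1994), "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," *Proceedings of the 26th ACM Symposium on Theory of Computing*, 734–740.

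[13] Olszewski, W. and A. Sandroni (2008), "Strategic Manipulation of Empirical Tests," PIER Working Paper 08-015.

[14] Olszewski, W. and A. Sandroni (2009), "A Nonmanipulable Test," *Annals of Statistics*, **37**, 1013–1039.

[15] Polyanskiy, Y., H. V. Poor, and S. Verdú (2010), "Channel Coding Rate in the Finite Blocklength Regime," *IEEE Transactions on Information Theory*, **56**, 2307–2359.

[16] Pomatto, L. (2021), "Testable Forecasts," *Theoretical Economics*, **16**, 129–160.

[17] Sandroni, A. (2003), "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, **32**, 151–159.

[18] Seeger, M. (2002), "PAC-Bayesian Generalisation Error Bounds for Gaussian Process Classification," *Journal of Machine Learning Research*, **3**, 233–269.
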